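# How Many Logits per Token Does Span F1 Need? Optimal Convex Surrogates for Extractive QA

Claude

*Autonomous unpublished manuscript*

## Abstract

Extractive question answering (EQA) systems are usually trained with two logits per token and evaluated by the F1 overlap between two spans. We determine how many scores a convex loss needs in order to guarantee a $1-\varepsilon$ fraction of the Bayes-optimal F1 for every answer distribution, with overlap measured on token positions. For small $\varepsilon$ and passages of $n\ge1/\varepsilon$ tokens, the answer is $\Theta(\log^2(1/\varepsilon))$ scores per token, independently of $n$. For all large $n$ we obtain the rest of the trade-off up to constant factors, down to exact consistency, which needs $\Theta(n)$ scores per token. The lower bound holds for every convex loss that is bounded below and every decoder, including randomized ones. An explicit least-squares loss attains it, and extends to learning-to-defer with an excess-risk constant that does not depend on $n$. In contrast, for intersection-over-union the number of scores per token on long passages is polynomial in $1/\varepsilon$. We also determine the trade-off for multi-label F1 on $n$ labels when $\varepsilon\le1/n$.

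## 1 INTRODUCTION

A passage of $n$ tokens has $n(n+1)/2$ spans. Standard EQA models do not score them all. They emit a start logit and an end logit for each token (Devlin et al., 2019). This matters most for small on-device models, such as those that Montreuil et al. (2024) combine with remote experts in their learning-to-defer framework.

The guarantees of that framework concern the number of wrong endpoints, and its setting assumes that the two endpoints are independent given the input. Both choices are restrictive. Counting wrong endpoints gives no credit for overlap, whereas the usual F1 metric does. Independence excludes ordinary ambiguity. If the start and the end are independent and the start never follows the end, then all possible answers share a token, so a question cannot have two disjoint candidate answers.

We ask how wide a token-level head must be once both simplifications are dropped. For exact consistency, no design improves by more than a constant factor on scoring every span. If a small relative error is allowed, a constant number of scores per token suffices for passages of any length. On long passages, the smallest worst-case relative error attainable with $k$ scores per token is $\exp(-\Theta(\sqrt k))$ for large $k$.

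## 2 RELATED WORK

**Span Objectives and Learning-to-Defer.** Alternatives to independent endpoint training include joint span scores (Lee et al., 2016; Fajcik et al., 2021) and reinforcement learning on F1 (Xiong et al., 2018). Corro (2023) shows that some token-separable losses are inconsistent for structured prediction. Montreuil et al. (2024) adapt the two-stage deferral losses of Mao et al. (2023) to endpoint errors. These works do not address the number of scores that F1 requires.

**Prediction Dimension.** Ramaswamy and Agarwal (2016) study the least dimension of a consistent convex surrogate. They bound it from below by finding distributions that the surrogate cannot distinguish, an argument developed further by Finocchiaro et al. (2021). Our Lemma 2(a) is a quantitative form of it. Osokin et al. (2017), Struminsky et al. (2018) and Nueve et al. (2024) study surrogates that are only approximately or partially consistent.

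**Overlap Metrics on Sets.** For multi-label F1 on $n$ labels, $O(n^2)$ scores suffice (Dembczyński et al., 2011; Nowak-Vila et al., 2019; Zhang et al., 2020). The closest work to ours is Zhang (2026a), who proves that exact consistency needs $\Omega(n^2)$. His hard distribution creates ties by making the expected overlap proportional to the F1 denominator, and we use this device too. That distribution is not supported on spans, and the result does not quantify the effect of allowing an error. Zhang (2026b) proves an exponential bound for exact consistency with the Jaccard index on sets. He also gives approximately consistent surrogates for it, without matching lower bounds.

**Rational Approximation.** Our surrogate regresses a code of the label, as in Ciliberto et al. (2016). The code uses the classical Takenaka–Malmquist rational basis. The underlying fact, that Cauchy matrices have low numerical rank, is well known (Beckermann and Townsend, 2017).

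**Contributions.**

(i) We determine, up to constants, the optimal dimension of a convex surrogate for span F1 at every sufficiently small relative error, including zero (Theorem 1). The main new ingredient is a distribution whose nearly optimal spans overlap at many length scales at once (Lemma 3).

(ii) We give an explicit surrogate of optimal order, with an excess-risk bound for joint prediction and deferral (Theorem 2).

(iii) We separate F1 from intersection-over-union exponentially (Theorem 3). We also extend the $\Theta(n^2)$ law for multi-label F1 to a tight trade-off for all $\varepsilon\le1/n$ (Theorem 4).

## 3 PRELIMINARIES

**Extractive QA.** A span is a set $(s,e]=\{s+1,\dots,e\}$ with $0\le s<e\le n$. Let $\mathcal Y$ be the set of spans. A prediction $A$ is compared with a reference $B$ through
$$F(A,B)=\frac{2|A\cap B|}{|A|+|B|},\qquad \mathrm{IoU}(A,B)=\frac{|A\cap B|}{|A\cup B|},\qquad \mathrm{EM}(A,B)=\mathbf 1\{A=B\}.$$
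The bag-of-words F1 used for SQuAD equals $F$ when the normalized tokens of the passage are distinct. Our lower bounds therefore apply to it as well. Our upper bounds concern $F$.

Fix a metric $\sigma$. For weights $p:\mathcal Y\to\mathbb R$, which may be signed or unnormalized, write
$$U_p(A)=\sum_Bp(B)\,\sigma(A,B),\qquad U_p^*=\max_AU_p(A).$$
For a random prediction, $U_p$ denotes the expected value.

**Approximate consistency.** A *convex surrogate of dimension $d$* consists of a nonempty convex set $\mathcal C\subseteq\mathbb R^d$, a loss $\Phi:\mathcal C\times\mathcal Y\to\mathbb R$ and a decoder $\psi$. The loss is bounded below and convex in its first argument. The decoder is any map from $\mathcal C$ to distributions on $\mathcal Y$.

**Definition 1.** The surrogate is *$(1-\varepsilon)$-consistent* for $\sigma$ if, for every distribution $p$ on $\mathcal Y$ and every sequence $(u_i)$ in $\mathcal C$,
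$$\mathbb E_{B\sim p}\Phi(u_i,B)\to\inf_u\mathbb E_{B\sim p}\Phi(u,B)\quad\Longrightarrow\quad\liminf_iU_p(\psi(u_i))\ge(1-\varepsilon)U_p^*.$$
We write $d_\sigma(n,\varepsilon)$ for the least dimension of such a surrogate.

Here $p$ is the law of the answer given one input. For $\varepsilon=0$ and a deterministic decoder, this is the usual notion of calibration. The number of scores per token is $d_\sigma(n,\varepsilon)/n$.

Throughout, $c,C,\varepsilon_0,n_0$ are positive absolute constants, and $c,C$ may change between occurrences.

## 4 OPTIMAL SURROGATES FOR SPAN F1

### 4.1 The Optimal Number of Scores

**Theorem 1 (Optimal Dimension).** *Let $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$. Put $\lambda=\min\{n,\ln(1/\varepsilon)\}$, with $\lambda=n$ if $\varepsilon=0$. Then*
$$c\,n\lambda\min\Big\{\lambda,\ln\frac{2n}{\lambda}\Big\}\;\le\;d_F(n,\varepsilon)\;\le\;C\,n\lambda\min\Big\{\lambda,\ln\frac{2n}{\lambda}\Big\}.$$

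All proofs are in the appendix. The theorem describes three regimes.

| Relative error | Optimal scores per token |
|---|---|
| $1/n\le\varepsilon\le\varepsilon_0$ | $\Theta(\ln^2(1/\varepsilon))$ |
| $\exp(-n)\le\varepsilon\le1/n$ | $\Theta(\lambda\ln(2n/\lambda))$ |
| $0\le\varepsilon\le\exp(-n)$ | $\Theta(n)$ |

Predicting the whole passage shows that $1/n\le U_p^*\le1$ for every distribution $p$. The least dimension for *additive* error $\varepsilon$ therefore lies between $d_F(n,n\varepsilon)$ and $d_F(n,\varepsilon)$, and it obeys the same formula when $\varepsilon\le n^{-2}$. We do not claim tightness for larger additive errors.

### 4.2 Constructing the Surrogate

Fix an integer $1\le L\le n$. Let $\theta=2^{-L}$ if $L<n$, and $\theta=0$ if $L=n$.

**Bands and blocks.** For $0\le i\le\log_2n$, *band* $i$ has the *nodes*
$$2^i,\ 2^i+1,\ \dots,\ 2^i+\min\{L,2^i\}-1.$$
List the nodes of all bands as $z_1<z_2<\cdots$. Let $\mathcal P_i$ cut the passage into consecutive blocks of $b_i=\max\{1,2^{i-L}\}$ tokens, where the last block may be shorter. Define
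$$\Pi_j(x)=\prod_{t\le j}\frac{x-z_t}{x+z_t},\qquad\chi_j(x)=\frac{\sqrt{2z_j}}{x+z_j}\,\Pi_{j-1}(x).$$

**The span code.** The code $\varphi(B)$ has one coordinate for each band $i$, each node $z_j$ of that band, and each block $I\in\mathcal P_i$:
$$\varphi_{j,I}(B)=\sqrt{2/|I|}\;\chi_j(|B|)\,|B\cap I|.$$
Each node thus tags the tokens of the answer with a weight that depends on the answer's length. Nodes in high bands pool neighboring tokens.

Let $A$ be a span with $2^i\le|A|<2^{i+1}$. Write $\bar A$ for the union of the blocks of $\mathcal P_i$ that meet $A$. Write $w_A$ for $\varphi(\bar A)$ with the coordinates of bands above $i$ set to zero.

**Lemma 1 (Span Code).** *The code has at most $nL\,(4+\min\{L,\log_2(2n/L)\})$ coordinates. For all spans $A,B$, we have $\|w_A\|_2\le1$, $\|\varphi(B)\|_2\le1$, and*
$$\big|\langle w_A,\varphi(B)\rangle-F(\bar A,B)\big|\le\theta F(\bar A,B),\qquad F(\bar A,B)\ge(1-2\theta)F(A,B).$$

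The surrogate is $\Phi(u,B)=\|u-\varphi(B)\|_2^2$. The decoder $\psi(u)$ returns $\bar A$ for a span $A$ that maximizes $\langle w_A,u\rangle$. With prefix sums, this takes $O(n^2L\log n)$ arithmetic operations.

### 4.3 Guarantees for Prediction and Deferral

We use the allocation setting of Montreuil et al. (2024), with F1 in place of endpoint errors and with the local span head trained together with the rejector. Experts $j=1,\dots,J$ return spans $m_j(x)$. Answering locally with $A$ costs $1-F(A,Y)$. Deferring to expert $j$ costs $\alpha_j(1-F(m_j(x),Y))+\beta_j$, where $\alpha_j\in[0,1]$ and $\beta_j\ge0$.

> **Algorithm 1: Training and inference**
>
> 1. Fit $h(x)=(u(x),r_1(x),\dots,r_J(x))$ with the loss
> $$\Phi_{\rm def}=\|u(x)-\varphi(y)\|_2^2+\sum_{j=1}^J\big(r_j(x)-F(m_j(x),y)\big)^2.$$
> 2. For a query $x$, compute $\hat c_0=1-\max_A\langle w_A,u(x)\rangle$ and $\hat c_j=\alpha_j(1-r_j(x))+\beta_j$.
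> 3. Select the agent with the smallest $\hat c_j$. If it is agent $0$, return $\psi(u(x))$.

Let $\mathcal E_{\rm def}(h)$ be the expected cost of this system, and let $\mathcal E^B_{\rm def}$ be the least expected cost over all span predictors and allocation rules. Let $\mathcal E_\Phi(h)=\mathbb E\,\Phi_{\rm def}$, with infimum $\mathcal E_\Phi^*$ over all measurable $h$.

**Theorem 2 (Consistency Bound).** *The pair $(\Phi,\psi)$ is $(1-4\theta)$-consistent for $F$. Moreover, for every distribution of $(X,Y)$ and every measurable $h$,*
$$\mathcal E_{\rm def}(h)-\mathcal E_{\rm def}^B\le4\theta+2\sqrt{\mathcal E_\Phi(h)-\mathcal E_\Phi^*}.$$

The endpoints need not be independent. The consultation costs enter only at inference, so they can be changed without retraining.

### 4.4 Optimality of the Surrogate

A rank bound on the F1 matrix does not limit general convex surrogates, because they only need to locate a maximizer of $U_p$. We need a distribution at which many independent perturbations change the maximizer.

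**Definition 2 (Witness).** Let $0<\gamma<1/2$. A *$\gamma$-witness* consists of nonzero weights $p\ge0$, a nonempty set $T\subseteq\mathcal Y$, and a linear space $V$ of signed weights supported on $\operatorname{supp}p$, such that:

- **(W1)** $U_p(A)\ge(1-\gamma)U_p^*$ for all $A\in T$.
- **(W2)** If $v\in V$ and $\max_{B\in\operatorname{supp}p}|v(B)|/p(B)=1$, then $\max_TU_v-\min_TU_v\ge6\gamma U_p^*$.

**Lemma 2 (Witness Bound).** *Suppose that a passage of $N$ tokens has a $\gamma$-witness $(p,T,V)$.*

*(a) Then $d_\sigma(N,\gamma)\ge\dim V$. This also holds if $\mathcal Y$ is any other family of nonempty sets of tokens.*

*(b) For spans and $\sigma\in\{F,\mathrm{IoU}\}$, we have $d_\sigma(n,\gamma)\ge\frac n{6N}\dim V$ for every $n\ge N$.*

**Lemma 3 (Multiscale Witness).** *There is an absolute constant $C_0$ with the following property. If the positive integers $N,L$ satisfy $\ln N\le L\le N/C_0$, then span F1 on $N$ tokens has a $\gamma$-witness with*
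$$\gamma\ge\exp(-175L),\qquad\dim V\ge c\,NL\ln(N/L).$$

The construction starts with a periodic distribution on short answers, under which spans of all scales tie. To obtain enough perturbations we must also give weight to long answers, and this breaks the ties. We repair them selectively. Each end position is assigned one window of start positions. A one-sided rational interpolant, realized by reweighting the short answers, nearly restores the ties inside that window and lets no other span overtake them. A constant fraction of the start positions then have order $L$ nearly optimal ends at each of order $\ln(N/L)$ scales.

The constants in Lemma 3 are very large, and we have not optimized them. For exact consistency, the first step of the proof gives an explicit bound.

**Corollary 1 (Two Logits per Token).** *For every $n$, $d_F(n,0)\ge\lfloor n/7\rfloor^2$. In particular, for $n\ge105$, no convex surrogate with two scores per token is consistent for span F1.*

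## 5 COMPARISON ACROSS METRICS

**Intersection-over-Union.** Since $\mathrm{IoU}=F/(2-F)$, the two metrics rank predictions identically against any single reference. Their surrogates nevertheless differ exponentially in width.

**Theorem 3 (Span IoU).** *For $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$,*
$$c\,n\min\{n,\varepsilon^{-1/4}\}\le d_{\rm IoU}(n,\varepsilon)\le C\,n\min\{n,\varepsilon^{-1}\}.$$

**Exact Match.** The standard argument for the 0–1 loss, recalled in Appendix A.3, gives $d_{\rm EM}(n,\varepsilon)\ge(1-\varepsilon)n(n+1)/2-1$. Any fixed fraction of the optimal exact match thus requires $\Omega(n)$ scores per token.

**Non-Contiguous Answers.** Let $d_F^{\rm set}$ be defined like $d_F$, with $\mathcal Y$ the family of all nonempty subsets of the $n$ tokens. This is the multi-label F1 problem.

**Theorem 4 (Multi-Label F1).** *For $n\ge n_0$ and $0\le\varepsilon\le1/n$, with $\lambda$ as in Theorem 1,*
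$$c\,n\lambda\ln(2n/\lambda)\le d_F^{\rm set}(n,\varepsilon)\le C\,n\lambda\ln(2n/\lambda).$$

At $\varepsilon=0$ this recovers the order $n^2$ of Zhang (2026a), with worse constants. It shows that quadratic dimension is needed only for exponentially small errors. At $\varepsilon=n^{-a}$, for any fixed $a\ge1$, the optimal dimension is $\Theta(n\log^2n)$.

## 6 CONCLUSION

For small $\varepsilon$ and long passages, order $\log^2(1/\varepsilon)$ scores per token are necessary and sufficient for a convex loss to guarantee a $1-\varepsilon$ fraction of the optimal span F1. The same head supports deferral, with one extra score per expert. These results concern worst-case answer distributions and population risk, and we have not evaluated the loss empirically. The exact exponent for IoU, which lies between $1/4$ and $1$, remains open.

## References

- Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*
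- Ciliberto, C., Rosasco, L., and Rudi, A. (2016). A consistent regularization approach for structured prediction. *NeurIPS*.
- Corro, C. (2023). On the inconsistency of separable losses for structured prediction. arXiv:2301.10810.
- Dembczyński, K., Waegeman, W., Cheng, W., and Hüllermeier, E. (2011). An exact algorithm for F-measure maximization. *NeurIPS*.
- Devlin, J., Chang, M.-W., Lee, K., and Toutanova, K. (2019). BERT: Pre-training of deep bidirectional transformers for language understanding. *NAACL*.
- Finocchiaro, J., Frongillo, R., and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.
- Fajcik, M., Jon, J., and Smrz, P. (2021). Rethinking the objectives of extractive question answering. *MRQA Workshop*.
- Lee, K., Salant, S., Kwiatkowski, T., Parikh, A., Das, D., and Berant, J. (2016). Learning recurrent span representations for extractive question answering. arXiv:1611.01436.
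- Mao, A., Mohri, C., Mohri, M., and Zhong, Y. (2023). Two-stage learning to defer with multiple experts. *NeurIPS*.
- Montreuil, Y., Yeo, S. H., Carlier, A., Ng, L. X., and Ooi, W. T. (2024). Optimal query allocation in extractive QA with LLMs: A learning-to-defer framework with theoretical guarantees. arXiv:2410.15761.
- Nowak-Vila, A., Bach, F., and Rudi, A. (2019). Sharp analysis of learning with discrete losses. *AISTATS*.
- Nueve, E., Waggoner, B., Kimpara, D., and Finocchiaro, J. (2024). Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818.
- Osokin, A., Bach, F., and Lacoste-Julien, S. (2017). On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*.
- Ramaswamy, H. G. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *JMLR*.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
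- Schechter, S. (1959). On the inversion of certain matrices. *Math. Tables Aids Comput.*
- Struminsky, K., Lacoste-Julien, S., and Osokin, A. (2018). Quantifying learning guarantees for convex but inconsistent surrogates. *NeurIPS*.
- Xiong, C., Zhong, V., and Socher, R. (2018). DCN+: Mixed objective and deep residual coattention for question answering. *ICLR*.
- Zhang, M. (2026a). Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399.
- Zhang, M. (2026b). Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.
- Zhang, M., Ramaswamy, H. G., and Agarwal, S. (2020). Convex calibrated surrogates for the multi-label F-measure. *ICML*.

## A APPENDIX

For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

### A.1 Proof of Lemma 1

**Dimension.** Band $i$ contributes $\min\{L,2^i\}\lceil n/b_i\rceil$ coordinates. The bands with $2^i\le L$ contribute at most $2Ln$ in total. The bands with $i>L$ contribute at most $\sum_{i>L}2Ln\,2^{L-i}=2Ln$. At most $\min\{L,\log_2(2n/L)\}$ bands remain, and each contributes $Ln$.

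**Norms.** For $\ell,k,z>0$,
$$1-\frac{(\ell-z)(k-z)}{(\ell+z)(k+z)}=\frac{2z(\ell+k)}{(\ell+z)(k+z)}.$$
Take $z=z_j$, multiply by $\Pi_{j-1}(\ell)\Pi_{j-1}(k)$, and sum over $j\le m$. This gives
$$(\ell+k)\sum_{j\le m}\chi_j(\ell)\chi_j(k)=1-\Pi_m(\ell)\Pi_m(k).\tag{1}$$
Let $k=|B|$. Since $\sum_{I\in\mathcal P_i}|B\cap I|^2/|I|\le k$, identity (1) yields $\|\varphi(B)\|_2^2\le2k\sum_j\chi_j(k)^2\le1$. Hence also $\|w_A\|_2\le1$.

**Rounding.** Let $2^i\le|A|<2^{i+1}$ and $\ell=|\bar A|$. We have $A\subseteq\bar A$ and
$$\ell-|A|\le2(b_i-1)\le2\theta|A|.\tag{2}$$
Therefore $F(\bar A,B)\ge F(A,B)/(1+2\theta)\ge(1-2\theta)F(A,B)$.

**Approximation.** The partitions are nested, so $\bar A$ is a union of blocks of $\mathcal P_{i'}$ for each $i'\le i$. For these partitions, $\sum_I|\bar A\cap I||B\cap I|/|I|=|\bar A\cap B|$. If $z_m$ is the last node of band $i$, then (1) gives
$$\langle w_A,\varphi(B)\rangle=F(\bar A,B)\big(1-\Pi_m(\ell)\Pi_m(k)\big).$$
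Every factor of $\Pi_m$ has modulus at most $1$ at positive arguments. If $2^i\le L$, then $\ell=|A|$ is a node of band $i$, so $\Pi_m(\ell)=0$. This covers every band when $L=n$.

Otherwise band $i$ has $L$ nodes in $[2^i,2^{i+1})$, and $2^i\le\ell<3\cdot2^i$. Each of these nodes contributes a factor of modulus at most $1/2$. Thus $|\Pi_m(\ell)|\le2^{-L}$. ∎

### A.2 Proof of Theorem 2

Fix $p$ and let $\mu=\mathbb E_p\varphi(B)$. The excess $\Phi$-risk of $u$ is $\|u-\mu\|_2^2$. Suppose that $\|u-\mu\|_2\le\delta$, and put $\hat U=\max_A\langle w_A,u\rangle$. Apply Lemma 1 to an optimal span and to the span chosen by the decoder. This gives
$$(1-3\theta)U_p^*-\delta\le\hat U\le U_p(\psi(u))+\theta U_p^*+\delta.\tag{3}$$
Hence $U_p(\psi(u))\ge(1-4\theta)U_p^*-2\delta$, which proves the first claim.

Now let $\delta(x)^2$ be the conditional excess $\Phi_{\rm def}$-risk at $x$. Then (3) holds with $\delta=\delta(x)$. Also, each $\hat c_j$ with $j\ge1$ is within $\delta(x)$ of the conditional cost of expert $j$.

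It follows that the selected agent has conditional cost at most $\min_j\hat c_j+\theta+\delta(x)$. It also follows that $\min_j\hat c_j$ exceeds the Bayes conditional cost by at most $3\theta+\delta(x)$. The conditional regret is therefore at most $4\theta+2\delta(x)$. Take expectations and apply Jensen's inequality. ∎

### A.3 Proof of Lemma 2

**(a)** We use Theorem 16.4 of Rockafellar (1970). It states that if finitely many proper convex functions $f_i$ on $\mathbb R^d$ have domains whose relative interiors intersect, then their conjugates satisfy
$$\Big(\sum_if_i\Big)^*(0)=\min\Big\{\sum_if_i^*(g_i):\sum_ig_i=0\Big\},$$
and the minimum is attained.

Take a $(1-\gamma)$-consistent surrogate of dimension $d$. Apply the theorem to the functions $p(B)\Phi(\cdot,B)$ for $B\in\operatorname{supp}p$, extended by $+\infty$ outside $\mathcal C$. We obtain vectors $g_B\in\mathbb R^d$ and finite numbers $\kappa_B=\inf_u\{\Phi(u,B)-\langle g_B,u\rangle\}$ with
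$$\sum_Bp(B)g_B=0,\qquad\inf_u\sum_Bp(B)\Phi(u,B)=\sum_Bp(B)\kappa_B.$$
Put $\Psi_B(u)=\Phi(u,B)-\langle g_B,u\rangle-\kappa_B\ge0$. Along a minimizing sequence $(u_i)$ for $p$, every $\Psi_B(u_i)$ tends to zero. After passing to a subsequence, $\psi(u_i)$ converges to a distribution $\pi$.

Let $q\ge0$ be supported on $\operatorname{supp}p$ and satisfy $\sum_Bq(B)g_B=0$. Its surrogate risk equals $\sum_Bq(B)\Psi_B(u)$ plus a constant. So $(u_i)$ is also minimizing for $q$, and
$$U_q(\pi)\ge(1-\gamma)U_q^*.\tag{4}$$

Suppose that $d<\dim V$. Then some nonzero $v\in V$ has $\sum_Bv(B)g_B=0$. Scale it as in (W2), so that $p\pm v\ge0$. By (W1) and (W2),
$$U^*_{p+v}+U^*_{p-v}\ge2(1-\gamma)U_p^*+\max_TU_v-\min_TU_v\ge(2+4\gamma)U_p^*.$$
Adding (4) for $q=p+v$ and $q=p-v$ gives
$$2U_p^*\ge2U_p(\pi)\ge(1-\gamma)(2+4\gamma)U_p^*.$$
This is false, because $U_p^*>0$ and $0<\gamma<1/2$.

**(b)** Place $\lfloor(n+4N)/(5N)\rfloor\ge n/(6N)$ copies of the witness in the passage, separated by gaps of $4N$ tokens. Add their weights.

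This does not change the optimal value. A span that meets only one copy does no better than its intersection with that copy. A span $A$ that meets $j\ge2$ copies has length at least $4N(j-1)\ge2Nj$. For $B$ inside a copy $D$, both metrics then satisfy $\sigma(A,B)\le\sigma(D,B)/j$. Hence the value of $A$ is at most $U_p^*$.

The union of the sets $T$ and the direct sum of the spaces $V$ now form a $\gamma$-witness. For (W2), use a copy in which the ratio $1$ is attained. Then apply (a). ∎

**Exact match.** The derivation of (4) holds for any $p$, and for any $\varepsilon\in[0,1]$ in place of $\gamma$. Take $p$ uniform. The distributions $q$ with $\sum_Bq(B)g_B=0$ form a polytope containing $p$. Each vertex has at most $d+1$ atoms, so it has $U_q^*\ge1/(d+1)$. Write $p$ as a mixture of vertices and average (4). This gives $1/|\mathcal Y|=U_p(\pi)\ge(1-\varepsilon)/(d+1)$.

### A.4 Proof of Lemma 3

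For weights $v$, let $G_k^v(t)=\sum_{|B|=k}v(B)\,|B\cap(0,t]|$. Writing $\ell=e-s$, we have
$$U_v((s,e])=2\sum_k\frac{G_k^v(e)-G_k^v(s)}{\ell+k}.\tag{5}$$
We first prove two auxiliary lemmas.

**Lemma 4 (Realization).** *Let $1\le k\le N$, and let $G:\{0,\dots,N-k+1\}\to\mathbb R$ satisfy $G(0)=0$. There are signed weights $v$ on the spans of length $k$, depending linearly on $G$, such that $G_k^v=G$ on this domain and $\|v\|_\infty\le4N\|G\|_\infty$.*

*Proof.* Put $g(0)=0$ and $g(x)=G(x)-G(x-1)$ for $x\ge1$. For $0\le t\le N-k$, give $(t,t+k]$ the weight
$$v_t=v_{t-k}+g(t+1)-g(t),$$
where $v_t=0$ for $t<0$. By induction, the total weight $\sum_{t=x-k}^{x-1}v_t$ covering token $x$ equals $g(x)$ for $x\le N-k+1$. Summing over tokens gives $G_k^v=G$. Each $v_t$ is a sum of at most $N$ terms of modulus at most $4\|G\|_\infty$. ∎

**Lemma 5 (Separated Cauchy Matrices).** *Let $\ell_1<\dots<\ell_m\le K$ be positive integers with $\ell_{i+1}/\ell_i\ge\exp(1/(2L))$. The matrix $\mathbf C=[1/(\ell_i+\ell_j)]$ satisfies $\|\mathbf C^{-1}\|_\infty\le2K^2\exp(20L)$.*

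*Proof.* The inversion formula for Cauchy matrices (Schechter, 1959) reads
$$(\mathbf C^{-1})_{ij}=\frac{4\ell_i\ell_j}{\ell_i+\ell_j}\,\zeta_i\zeta_j,\qquad\zeta_i=\prod_{a\ne i}\frac{\ell_i+\ell_a}{\ell_i-\ell_a}.$$
The factor indexed by $a$ has modulus $\coth(\frac12|\ln(\ell_i/\ell_a)|)\le\coth(|i-a|/(4L))$. Hence
$$\ln|\zeta_i|\le2\sum_{a\ge1}\ln\coth\frac a{4L}\le8L\int_0^\infty\ln\coth x\,dx=\pi^2L.$$
Conclude with $4\ell_i\ell_j/(\ell_i+\ell_j)\le2K$, $m\le K$ and $2\pi^2<20$. ∎

**Parameters.** Let $R=\lfloor(N/L)^{1/4}\rfloor$ and $K=\lfloor N/4\rfloor$. Choose $C_0$ so that $\ln R\ge28$. Let $r$ be the least even integer with $r\ge26L/\ln R$. Since $\ln R\le\ln N\le L$,
$$r\le\frac{28L}{\ln R}\le L,\qquad R^r\ge\exp(26L).\tag{6}$$

**Step 1: short answers that create ties at all scales.** Let $h:\mathbb Z\to[0,1]$ have period $8r$. It equals $0$ on $[0,2r]$ and $1$ on $[4r,6r]$, and it is linear on $[2r,4r]$ and on $[6r,8r]$. Put
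$$H_k(t)=\sum_{i=1}^kh(t-i),\qquad S=\{t:H_r(t)=0\},\qquad E=\{t:H_r(t)=r\}.$$
The sets $S$ and $E$ are disjoint and $8r$-periodic, and neither contains $0$. They contain $\{r,\dots,2r\}$ and $\{5r,\dots,6r\}$, respectively.

For $1\le k\le r$, give the span $(t,t+k]$ the weight
$$p_0((t,t+k])=1+k\big(h(t)-h(t-1)\big)\in[1/2,3/2].$$
First allow all $t\in\mathbb Z$. The weight of the length-$k$ spans covering token $x$ then telescopes to $k+k(H_k(x)-H_k(x-1))$. Deleting the spans that leave the passage can only reduce $U_{p_0}$. Therefore
$$U_{p_0}((s,e])\le\sum_{k=1}^r2k\,\frac{\ell+H_k(e)-H_k(s)}{\ell+k}\le r(r+1)=:U_0.\tag{7}$$
Both inequalities are equalities when $s\in S$, $e\in E$ and $r\le s<e\le N-r$.

Call $(s,e]$ *live* if $s\in S$, $e\in E$ and $e\le N-r+1$. We claim that every other span satisfies
$$U_{p_0}((s,e])\le U_0-\frac1{2N}.\tag{8}$$
If $s\notin S$ or $e\notin E$, then $H_r(e)-H_r(s)\le r-1/(2r)$, so the term $k=r$ in (7) loses at least $1/(\ell+r)$. If $e>N-r+1$, deleting $(e-1,e-1+r]$ loses at least the same amount. Since $\ell+r\le2N$, this proves (8).

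**Step 2: choosing $T$.** Let $W=R^2$ and $w=N/(4W)$. Split $[N/4,N/2)$ into the windows $[x_b,x_b+w)$, where $x_b=N/4+bw$ and $0\le b<W$. Color the elements of $E$ cyclically, in increasing order, with the colors $0,\dots,W-1$. An end $e$ of color $b$ receives the *target length*
$$\tau(e)=\max\{0,e-x_b\}.$$

Fix $b$ and a *scale* $x\in\{N/8,N/32,N/128,\dots\}$ with $x\ge N/R$. There are at least $\log_4(R/8)$ scales, and each satisfies $x\ge LR^3$. The interval $[x_b+x,x_b+2x]$ contains at least $x/16$ elements of $E$. It therefore contains at least $x/(32W)$ ends of color $b$.

Among these ends, select a maximal subset with pairwise distances at least $x/L$. Ends of one color are at least $W$ apart, so each selected end is within distance $x/L$ of at most $2x/(LW)+1\le3x/(LW)$ of them. Hence at least $L/96$ ends are selected.

Let $T$ consist of the spans $(s,e]$ such that $s\in S$ lies in some window $b$ and $e$ was selected for $b$ at some scale. The windows contain at least $N/64$ elements of $S$ in total. Thus
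$$|T|\ge\frac N{64}\cdot\frac L{96}\cdot\log_4\frac R8.\tag{9}$$

Since $w\le x/(4R)$, a span of $T$ at scale $x$ has $3x/4\le\ell\le2x$. It satisfies
$$K\le s<e\le N-K,\qquad r<\ell\le K,\qquad|\ell-\tau(e)|\le w\le\ell/R.\tag{10}$$
In particular, it is live and attains $U_0$ in (7).

Consider two spans of $T$ with the same start and lengths $\ell<\ell'$. If they have the same scale, then $\ell/\ell'\le1-1/(2L)$. Otherwise $\ell/\ell'\le2/3$. So the lengths at each start satisfy the hypothesis of Lemma 5.

**Step 3: adding long answers and repairing the ties.** Let $p_1$ give weight $1$ to every span whose length $k$ satisfies $r<k\le K$. In this step, sums over $k$ run over that range. Put $U_1=\sum_k2k$. Each token lies in at most $k$ spans of length $k$, so
$$U_{p_1}((s,e])\le\sum_k\frac{2k\ell}{\ell+k}=U_1-\sum_k\frac{2k^2}{\ell+k}.\tag{11}$$
By (10), equality holds on $T$.

For $k>r$ and $0\le\tau\le N$, define
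$$\rho_{k,\tau}(\ell)=\frac1{\ell+k}\prod_{j=1}^r\frac{(\ell-\tau)(k-j)}{(\ell+j)(k+\tau)}.$$
Since $r$ is even, for $\ell>0$ we have
$$0\le\rho_{k,\tau}(\ell)\le\frac1{\ell+k}\Big(\frac{|\ell-\tau|}{\ell}\Big)^r.\tag{12}$$
This rational function of $\ell$ vanishes at infinity and has simple poles. Its residue at $-k$ is $1$. Hence
$$\rho_{k,\tau}(\ell)=\frac1{\ell+k}+\sum_{j=1}^r\frac{a_j(k,\tau)}{\ell+j},$$
where the residues at $-j$ satisfy
$$|a_j(k,\tau)|\le\frac{(2N)^r}{(j-1)!\,(r-j)!}\le\frac{r\,(4N)^r}{r!}\le N\Big(\frac{11N}r\Big)^r.$$

For each $j\le r$, apply Lemma 4 with length $j$ to the function that equals $-\sum_kk^2a_j(k,\tau(e))$ at $e\in E$ and vanishes elsewhere. Let $p_2$ be the sum of the resulting weights. Then
$$\|p_1+p_2\|_\infty\le Z:=N^6(11N/r)^r.$$
By (5), (11) and (12), every live span satisfies
$$U_{p_1+p_2}((s,e])\le U_1-\sum_k2k^2\rho_{k,\tau(e)}(\ell)\le U_1.\tag{13}$$
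On $T$, the first inequality is an equality. By (10) and (12), the subtracted sum is then at most $N^2R^{-r}$.

Set
$$\eta=\frac1{4N^3Z},\qquad p=p_0+\eta(p_1+p_2).$$
The weights $p$ are positive on lengths at most $r$, and they equal $\eta$ on lengths in $(r,K]$. There are at most $N^2$ spans, so $\eta|U_{p_1+p_2}|\le1/(4N)$ everywhere.

By (8), spans that are not live have $U_p<U_0$. By (7) and (13), live spans have $U_p\le U_0+\eta U_1$. Therefore $1\le U_p^*\le U_0+\eta U_1\le N^2$, and
$$U_p(A)\ge U_p^*-\eta N^2R^{-r}\qquad\text{for all }A\in T.\tag{14}$$

**Step 4: the perturbations.** Let $y\in\mathbb R^T$. Fix a start $s$ used by $T$, with lengths $\ell_1<\dots<\ell_m$. Define $G_{\ell_1}(s),\dots,G_{\ell_m}(s)$ by solving
$$-2\sum_{j=1}^m\frac{G_{\ell_j}(s)}{\ell_i+\ell_j}=y((s,s+\ell_i]),\qquad i=1,\dots,m.$$
Do this for every such start, and set all other values $G_k(t)$ to zero. In particular, every $G_k$ vanishes on $E$.

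Realize the functions $G_k$ for $r<k\le K$ by Lemma 4, and call the total weights $v(y)$. By (10), all endpoints of spans in $T$ lie in the domains covered by that lemma. So (5) gives $U_{v(y)}=y$ on $T$. Lemmas 4 and 5 give
$$\|v(y)\|_\infty\le2N^3\exp(20L)\,\|y\|_\infty.$$

Fix $A_0\in T$ and let $V=\{v(y):y(A_0)=0\}$. This space has dimension $|T|-1$, which is at least $cNL\ln(N/L)$ by (9). Put
$$\gamma=\frac{\eta\exp(-20L)}{12N^3U_p^*}.$$

If $v(y)\in V$ is normalized as in (W2), then $\|v(y)\|_\infty=\eta$. Since $y(A_0)=0$, we get $\max y-\min y\ge\|y\|_\infty\ge6\gamma U_p^*$. This is (W2).

By (14), condition (W1) holds if $R^r\ge12N^5\exp(20L)$. This follows from (6) and $12\le N\le\exp(L)$.

Finally, $11N/r\le7R^4\ln R\le R^5$, so (6) gives $(11N/r)^r\le\exp(140L)$. Hence
$$1/\gamma\le48N^{14}\exp(160L)\le\exp(175L).\qquad∎$$

### A.5 Proof of Theorem 1 and Corollary 1

**Upper bound.** Apply Lemma 1 and Theorem 2 with $L=\min\{n,\lceil\log_2(4/\varepsilon)\rceil\}$. Then $4\theta\le\varepsilon$ and $\lambda\le L\le C\lambda$.

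**Lower bound.** Let
$$L=\Big\lfloor\min\Big\{\frac{\ln(1/\varepsilon)}{175},\frac n{C_0}\Big\}\Big\rfloor,\qquad N=\min\{n,\lfloor\exp L\rfloor\}.$$
For suitable $\varepsilon_0$ and $n_0$, the integer $L$ is large enough that $\ln N\le L\le N/C_0$ and $c\lambda\le L\le\lambda/2$. Lemma 3 gives a witness with $\gamma\ge\varepsilon$. By Lemma 2(b),
$$d_F(n,\varepsilon)\ge d_F(n,\gamma)\ge c\,nL\ln(N/L)\ge c\,n\lambda\min\{\lambda,\ln(2n/\lambda)\}.\qquad∎$$

**Corollary 1.** We may assume $n\ge7$. Step 1 above does not use (6), so we can run it with $N=n$ and $r=\lfloor n/7\rfloor$. Let $T$ consist of the spans $(s,e]$ with $r\le s\le2r$ and $5r\le e<6r$. All of them maximize $U_{p_0}$.

Use Lemma 4 to prescribe $G_k(s)$ freely for $k\le r$ and $r\le s\le2r$, with $G_k=0$ elsewhere. For each $s$, the Cauchy matrix $[1/(e-s+k)]_{e,k}$ is invertible. By (5), the resulting space of weights $v$ is mapped bijectively onto $\mathbb R^T$ by $v\mapsto U_v|_T$.

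Let $V$ be the subspace on which $U_v$ vanishes at one fixed span of $T$. On $V$, the quantity $\max_TU_v-\min_TU_v$ is a norm. So $(p_0,T,V)$ is a $\gamma$-witness for some $\gamma>0$, with $\dim V=r(r+1)-1\ge r^2$. Apply Lemma 2(a). For $r\ge15$, we have $r^2>2(7r+6)\ge2n$. ∎

### A.6 Proof of Theorem 3

**Upper bound.** For any family of candidate spans, we can regress the IoU of each candidate by least squares and decode by taking the largest score. This is consistent for selecting the best candidate. Taking all spans gives the bound $n^2$.

If $\varepsilon\ge1/n$, take the spans $\bar A$ of Section 4.2 with $L=\lceil\log_2(2/\varepsilon)\rceil$. By (2), $\mathrm{IoU}(\bar A,B)\ge(1-\varepsilon)\mathrm{IoU}(A,B)$. In band $i$ there are at most $2n/b_i$ choices of first block and at most $3\cdot2^i/b_i$ choices for the number of blocks. The total is at most $\sum_i6n2^i/b_i^2\le18n2^L=O(n/\varepsilon)$.

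**Lower bound.** We choose a small absolute constant $\eta\le1/250$, and then a much smaller absolute constant $\delta$. Constants in $O(\cdot)$ do not depend on either. Let $\Lambda\ge2/\delta$ be an integer, and put $m=\lfloor\delta\Lambda\rfloor$ and $N=5\Lambda$. Define
$$A_{ab}=(2\Lambda-a,\,3\Lambda+b],\qquad T=\{A_{ab}:0\le a,b\le m\}.$$
We will construct positive weights under which every span of $T$ is optimal. Write $x=a/\Lambda$ and $y=b/\Lambda$, and similarly for primed indices.

**Step 1: a background.** Let $p_{\rm bg}$ give weight $\eta/\Lambda$ to every span of length $\Lambda$. Its total mass is at most $5\eta$. Counting contained and partly overlapping spans gives $U_{p_{\rm bg}}(A_{ab})=\eta f(1+x+y)$, where
$$f(z)=1-\frac{1-1/\Lambda}z+\frac2\Lambda\sum_{i=1}^{\Lambda-1}\frac{\xi_i}{z+1-\xi_i},\qquad\xi_i=\frac i\Lambda.$$
The first five derivatives of $f$ are $O(1)$ on $[1,3]$. Put $f_j=f^{(j)}(1)$. Then
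$$f_4+4f_3=(zf)^{(4)}(1)=-\frac{48}\Lambda\sum_{i=1}^{\Lambda-1}\frac{\xi_i(1-\xi_i)}{(2-\xi_i)^5}\le-\frac18.\tag{15}$$

**Step 2: the IoU matrix on $T$.** For functions $g$ on $\{0,\dots,m\}$ and indices $0<\alpha<m$, define
$$D_{\rm v}g=g(0),\qquad D_{\rm s}g=\Lambda\big(g(1)-g(0)\big),\qquad D_\alpha g=\Lambda^2\big(g(\alpha+1)-2g(\alpha)+g(\alpha-1)\big).$$
These are the rows of an invertible matrix $D$. We say that they have order $0$, $1$ and $2$, respectively. A function on $T$ is constant exactly when all rows of $D\otimes D$ other than $({\rm v},{\rm v})$ vanish on it.

Let $\nu(a)=1$ for $a\in\{0,m\}$ and $\nu(a)=1/\Lambda$ otherwise. For an array $\omega$, let $q_\omega$ give $A_{ab}$ the weight $\nu(a)\nu(b)\omega_{ab}$. Define the square matrix $\mathbf M$ by
$$\mathbf M\omega=(D\otimes D)\sum_Bq_\omega(B)\big(1+\mathrm{IoU}(\cdot,B)\big).$$
Put $P_t(x,x')=\exp(-t\max\{x,x'\})$ and $Q_t(x,x')=(1+x+x')P_t(x,x')$. Then
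$$\begin{aligned}1+\mathrm{IoU}(A_{ab},A_{a'b'})&=\frac{2+x+x'+y+y'}{1+\max\{x,x'\}+\max\{y,y'\}}\\&=\int_0^\infty\exp(-t)\big[P_t(x,x')Q_t(y,y')+Q_t(x,x')P_t(y,y')\big]\,dt.\end{aligned}$$
Let $\mathbf P_t$ and $\mathbf Q_t$ be the matrices whose columns, indexed by $a'$, are $\nu(a')DP_t(\cdot,x')$ and $\nu(a')DQ_t(\cdot,x')$. We obtain
$$\mathbf M=\int_0^\infty\exp(-t)\,(\mathbf P_t\otimes\mathbf Q_t+\mathbf Q_t\otimes\mathbf P_t)\,dt.$$

Order the rows as ${\rm v}$, ${\rm s}$, interior, and the columns as $0$, $m$, interior. Up to errors $O(\delta(1+t)^3)$ in $\|\cdot\|_\infty$, the matrices $\mathbf P_t$ and $\mathbf Q_t$ equal
$$\begin{pmatrix}1&1&0\\-t&0&0\\t^2\mathbf 1&0&-tI\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&1&0\\1-t&1&0\\(t^2-2t)\mathbf 1&0&-tI\end{pmatrix}.$$
For the columns $0$ and $m$, this follows from Taylor's theorem, since the kernels are smooth in $x\in[0,m/\Lambda]$.

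For an interior column, the kernels are continuous and piecewise smooth, with first two derivatives $O((1+t)^2)$. The first derivative jumps by $-t+O(\delta(1+t)^2)$ at $x=x'$. So the entry in row $a'$ equals this jump up to $O((1+t)^2/\Lambda)$, and all other entries are $O((1+t)^2/\Lambda)$. There are at most $\delta\Lambda$ interior columns, which gives the stated error.

The norm $\|\cdot\|_\infty$ is multiplicative under tensor products. Integrating, we get $\|\mathbf M-\mathbf M_0\|_\infty=O(\delta)$, where $\mathbf M_0$ has the following rows and their mirror images.

| Row | Entry of $\mathbf M_0\omega$ |
|---|---|
| $({\rm v},{\rm v})$ | $2(\omega_{00}+\omega_{0m}+\omega_{m0}+\omega_{mm})$ |
| $({\rm s},{\rm v})$ | $-\omega_{00}-\omega_{0m}+\omega_{m0}+\omega_{mm}$ |
| $({\rm s},{\rm s})$ | $2\omega_{00}-\omega_{0m}-\omega_{m0}$ |
| $(\alpha,{\rm v})$ | $2\omega_{00}+2\omega_{0m}-2\omega_{\alpha0}-2\omega_{\alpha m}$ |
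| $(\alpha,{\rm s})$ | $-6\omega_{00}+2\omega_{0m}+3\omega_{\alpha0}-\omega_{\alpha m}$ |
| $(\alpha,\beta)$ | $24\omega_{00}-8\omega_{\alpha0}-8\omega_{0\beta}+4\omega_{\alpha\beta}$ |

This system can be solved in order: first the four corners, then each pair of opposite edge entries, then each interior entry. Each stage inverts a fixed nonsingular matrix. Thus $\|\mathbf M_0^{-1}\|_\infty=O(1)$, and also $\|\mathbf M^{-1}\|_\infty=O(1)$ for small $\delta$.

**Step 3: positive weights that tie $T$.** Define a symmetric array $\omega^0$ by
$$\omega^0_{00}=1,\qquad\omega^0_{0m}=1+\frac{\eta f_2}2,\qquad\omega^0_{mm}=1-\eta f_1,$$
$$\omega^0_{\alpha0}=\frac{6-\eta f_3}4,\qquad\omega^0_{\alpha m}=\frac12+\eta f_2+\frac{\eta f_3}4,\qquad\omega^0_{\alpha\beta}=-\frac{\eta(f_4+4f_3)}4.$$
Substitution shows that each entry of $\mathbf M_0\omega^0$ of total order $j\ge1$ equals $-\eta f_j$. The corresponding entry of $(D\otimes D)U_{p_{\rm bg}}$ is $\eta f_j+O(\delta)$. Since $\mathbf M^{-1}$ is bounded, there is an array $\omega$ with $\|\omega-\omega^0\|_\infty=O(\delta)$ for which these entries cancel exactly.

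Let $p=p_{\rm bg}+q_\omega$. Then $U_p$ is constant on $T$. By (15) and the choice of $\eta$ and $\delta$, we have $\eta/64\le\omega_{ab}\le2$ and $\omega_{00}\ge1/2$. The total mass of $p$ is $O(1)$, so $U_p^*=O(1)$.

**Step 4: the ties are optimal.** Let $A$ be any span. Suppose first that $A$ misses $A_{00}$. Replacing it by $A_{00}$ raises its IoU with each $B\in T$ by at least $1/4$. This gains at least $1/8$ under $q_\omega$ and loses at most $5\eta$ under the background.

Otherwise, $A'=(A\cup A_{00})\cap A_{mm}$ belongs to $T$. Let $\Delta=|A\triangle A'|$ and $B\in T$. Passing from $A$ to $A'$ adds only tokens inside $B$ and removes only tokens outside $B$. Unions have size at most $5\Lambda$, and $|A'\cap B|\ge\Lambda$. So the IoU with $B$ rises by at least $\Delta/(25\Lambda)$. The IoU with a background span changes by at most $\Delta/\Lambda$. The net gain is at least $(1/50-5\eta)\Delta/\Lambda\ge0$.

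In both cases $U_p(A)$ is at most the common value on $T$. Hence $U_p=U_p^*$ on $T$.

**Step 5: the witness.** From here on, $c$ may depend on the fixed constants $\eta$ and $\delta$. Let
$$V=\{q_{\omega'}:(\mathbf M\omega')_{({\rm v},{\rm v})}=0\},$$
which has dimension $(m+1)^2-1$. If $v=q_{\omega'}\in V$ is normalized as in (W2), then $\|\omega'\|_\infty\ge\eta/64$. So some entry of $\mathbf M\omega'$ other than $({\rm v},{\rm v})$ has modulus at least $c$.

The corresponding row of $D\otimes D$ annihilates constants and has absolute sum at most $16\Lambda^4$. Therefore $\max_TU_v-\min_TU_v\ge c\Lambda^{-4}$. We obtain a $\gamma$-witness with $\gamma=c_1\Lambda^{-4}$, for an absolute constant $c_1>0$.

Lemma 2(b) gives $d_{\rm IoU}(n,c_1\Lambda^{-4})\ge c\,n\Lambda$ for $n\ge5\Lambda$. Take $\Lambda=\lfloor\min\{n/5,(c_1/\varepsilon)^{1/4}\}\rfloor$. ∎

### A.7 Proof of Theorem 4

**Upper bound.** Use the construction of Section 4.2 with all $b_i=1$ and $\bar A=A$. The proofs of the norm and approximation bounds, and of Theorem 2, then apply to arbitrary nonempty sets. The dimension is at most $nL(2+\log_2(2n/L))$. Choose $L=\min\{n,\lceil\log_2(4/\varepsilon)\rceil\}$.

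**Lower bound.** We combine Lemma 5 with a variant of the distribution of Zhang (2026a). Let
$$L=\Big\lfloor\min\Big\{\frac{\ln(1/\varepsilon)}{25},\frac n{C_0}\Big\}\Big\rfloor,\qquad n'=n-L,\qquad K=\Big\lfloor\min\big\{\exp L,\sqrt{Ln'/2}\big\}\Big\rfloor.$$
Starting from $k_1=2L$, put $k_{i+1}=\lceil k_i\exp(1/(2L))\rceil$. Let $\mathcal K$ be the set of terms that are at most $K$. Since $k_{i+1}\le k_i(1+2/L)$,
$$|\mathcal K|\ge\frac L2\ln\frac K{2L}\ge c\,\lambda\ln\frac{2n}\lambda.$$
The last inequality uses $L\ge c\ln n$, which follows from $\varepsilon\le1/n$.

Split the tokens into a core $Z$ of size $L$ and a remainder $O$ of size $n'$. For each $k\in\mathcal K$, define $p$ on the sets of size $k$ as follows.

- Spread mass $1+k/L$ uniformly over those that contain $Z$.
- Spread mass $\mu_k=(n'-(k^2-L^2)/L)/k$ uniformly over those contained in $O$.

The choice of $K$ gives $n'/(2k)\le\mu_k\le n'/k$. The sets of size $k$ cover each core token with weight $1+k/L$ and each other token with weight $1$. Hence
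$$U_p(A)=2\sum_{k\in\mathcal K}\frac{|A|+k|A\cap Z|/L}{|A|+k}.$$
So $U_p^*=2|\mathcal K|\le2K$, and this value is attained on all of $T=\{A:Z\subseteq A\}$.

For each $k\in\mathcal K$, take a function $g_k:O\to\mathbb R$ with sum zero. Put $v(B)=p(B)\sum_{t\in B}g_k(t)$ for $B\subseteq O$ of size $k$, and $v=0$ elsewhere. Under $v$, the sets of size $k$ cover $t\in O$ with weight $\vartheta_kg_k(t)$, where
$$\vartheta_k=\frac{\mu_kk}{n'}\Big(1-\frac{k-1}{n'-1}\Big)\ge\frac14.$$
These weights $v$ therefore form a space $V$ of dimension $|\mathcal K|(n'-1)$.

Let $v$ be normalized as in (W2). Then $|g_k(t)|\ge1/K$ for some $k$ and $t$. Since $g_k$ has sum zero, some $t'$ satisfies $|g_k(t)-g_k(t')|\ge1/K$. By Lemma 5, there is an $\ell\in\mathcal K$ with
$$2\,\Big|\sum_{k\in\mathcal K}\frac{\vartheta_k\big(g_k(t)-g_k(t')\big)}{\ell+k}\Big|\ge\frac{\exp(-20L)}{4K^3}.$$
The left side equals $|U_v(A)-U_v(A')|$ for two sets $A,A'\in T$ of size $\ell$ that differ by exchanging $t$ and $t'$. Thus $(p,T,V)$ is a $\gamma$-witness with
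$$\gamma=\frac{\exp(-20L)}{48K^4}\ge\exp(-25L)\ge\varepsilon.$$
Lemma 2(a) gives $d_F^{\rm set}(n,\varepsilon)\ge|\mathcal K|(n'-1)\ge c\,n\lambda\ln(2n/\lambda)$. ∎
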